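# Many Queries to the Ideal Diffusion Denoiser: Optimal Correlated Noise and the Number of Records That Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one query, the worst-case sensitivity of the ideal diffusion denoiser is generated by datasets of two records. We study the joint private release of $k$ queries, for datasets of at most $n$ records in a fixed dimension $d\ge2$, at diffusion noise scale $\sigma$. First, we show that optimally correlated Gaussian noise has worst-case mean-squared error, at unit privacy budget, of order
$$\min\{k,\ (nk)^{1-1/d},\ (k/\sigma^2)^{(d-1)/(d+1)},\ \sigma^{-2(d-1)}\},$$
with no logarithmic gaps. Second, we find how many records the worst case needs. As $k$ grows, this number rises to order $1/\sigma$ and then falls back to a constant. Calibrating to two records can understate the privacy loss by a factor of order $k^{1/d}$. Finally, we show that for large ensembles of denoisers the rate is optimal among all Rényi-private mechanisms. The main geometric step is that $d$ generic monotone surfaces, each formed from $n$ affine functions, meet in only $O(n^{d-1})$ points.

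## I. Introduction

The ideal denoiser of a diffusion model is a softmax-weighted mean of the training records. Do and Alabi [1] determined the best Gaussian noise for releasing one value of this function under differential privacy. Their analysis rests on a two-record reduction: every shift caused by deleting a record is a convex combination of shifts from two-record datasets. A denoiser is normally evaluated many times, however, and composing $k$ single releases multiplies the variance by $k$.

We ask whether two records remain the worst case when $k$ values are released together, and how much can be saved by correlating the noise across queries. With records and queries in the unit ball, we prove that the optimal error per query at budget $\rho$, for the worst set of queries, is of order $\Gamma/\rho$, where
$$\Gamma=\min\Big\{k,\ (nk)^{1-\frac1d},\ (k/\sigma^2)^{\frac{d-1}{d+1}},\ \sigma^{-2(d-1)}\Big\}.\tag{1}$$
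The results are as follows.

- *Dataset size* (Section III). Each coordinate of the denoiser is an average of sign patterns of monotone polyhedral surfaces. An intersection bound for these surfaces (Theorem 1) gives the second term of (1).
- *Smoothness* (Section IV). The last two terms hold for datasets of any size. One Gaussian field attains the last term at all queries simultaneously (Theorem 2).
- *Optimality* (Section V). Datasets made of two staggered rows, together with two-record datasets, attain (1) in every regime (Theorem 3). This identifies the number $n_*$ of records that the worst case needs (Corollary 2 and Table I).
- *General mechanisms* (Section VI). For an average of many denoisers, biased or data-dependent mechanisms cannot improve the rate (Theorem 4).

**Table I.** Orders of magnitude when the dataset size is unrestricted.

| Number of queries | Error at $\rho=1$ | Records needed |
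|---|---|---|
| $k\le\sigma^{1-d}$ | $k$ | $k^{1/(d-1)}$ |
| $\sigma^{1-d}\le k\le\sigma^{-2d}$ | $(k/\sigma^2)^{(d-1)/(d+1)}$ | $(k\sigma^{2d})^{-1/(d+1)}$ |
| $k\ge\sigma^{-2d}$ | $\sigma^{-2(d-1)}$ | $1$ |

### A. Related Work

*Private denoisers.* The single-query theory of [1], combined with composition, gives the first term of (1). Cheng, Kim and Park [2] treat many evaluations by composition, after replacing the denoiser with a clipped, unnormalized average. Gao et al. [3] privately estimate population scores and exploit their dependence across diffusion times. Our target is the normalized empirical denoiser of an arbitrary dataset.

*Correlated noise.* Nikolov and Tang [4] characterize optimal Gaussian noise for a general sensitivity set by a dual formula, which underlies our Lemmas 1 and 5. Muthukrishnan and Nikolov [5] found the exponent $1-1/d$ for private halfspace counting. A two-record denoiser becomes a halfspace indicator as $\sigma\to0$, so that corner of (1) is essentially known. Our contribution is the dependence on $n$ and $\sigma$. Gaussian process noise for private functions is due to Hall, Rinaldo and Wasserman [6]. Section VI adapts reductions from general mechanisms to data-independent noise [7], [8], with the $\chi^2$ argument used in [4].

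*Geometric tools.* Lemma 3 extends the volume argument of Chazelle and Welzl [9] for hyperplanes. Lifting an overlay of diagrams to one polytope is a standard device; compare [10]. Lemma 4 uses Minty's parametrization [11] in the manner of Dudley's approximation of convex bodies [12]. The lower bound uses the Fourier method of discrepancy theory [13]. We know of no earlier form of Theorem 1.

## II. The Ideal Denoiser at Many Queries

### A. Posterior mean

Fix $d\ge2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$. Let $K$ be the closed unit ball of $\mathbb R^d$, and put $h=\sigma^2\in(0,1]$. A dataset $D=(x_i)$ is a nonempty finite multiset in $K$ with at most $n$ records, where $2\le n\le\infty$. Define
$$r_i(g)=\frac{e^{-|g-x_i|^2/2h}}{\sum_j e^{-|g-x_j|^2/2h}},\qquad m_D(g)=\sum_i r_i(g)x_i .$$
Under $\mathbb E_g$, let $X$ equal $x_i$ with probability $r_i(g)$. Differentiation gives
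$$\nabla m_D(g)=h^{-1}\operatorname{Cov}_g(X),\qquad 0\preceq\nabla m_D\preceq I/h.\tag{2}$$
Averaging this Jacobian along a segment yields
$$|m_D(p)-m_D(q)|^2\le h^{-1}\langle m_D(p)-m_D(q),p-q\rangle.\tag{3}$$

### B. Mechanism and objective

For a finite public set $G\subset K$, release $(m_D(g)+Z_g)_{g\in G}$. Here $Z\sim\mathcal N(0,\Sigma)$ takes values in $\mathbb R^{d|G|}$, and $\Sigma$ does not depend on $D$. Let $\mathcal S_n$ consist of the shifts $(m_D-m_{D'})|_G$ between datasets that differ by adding or removing one record. Call $\Sigma$ *feasible at budget $\rho$* if
$$ss^{\mathsf T}\preceq\rho\Sigma\qquad\text{for all }s\in\mathcal S_n.\tag{4}$$
By the formula for the Rényi divergence between Gaussians, (4) is equivalent to $(\alpha,\alpha\rho/2)$-Rényi DP at any order $\alpha>1$. It is also equivalent to $\sqrt\rho$-Gaussian DP [1, Theorem 2 and Section V].

Let $E_{\rm avg}(G)$ and $E_{\max}(G)$ be the infima, over feasible $\Sigma$, of the average and the maximum of $\mathbb E|Z_g|^2$ over $g\in G$. We bound $E_{\max}$ from above and $E_{\rm avg}$ from below.

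For a bounded class $\mathcal F\subset\mathbb R^G$, set
$$V(\mathcal F)=\inf\{\max_p\Omega_{pp}: ff^{\mathsf T}\preceq\Omega\text{ for all }f\in\mathcal F\}.$$
The following facts are consequences of Cauchy–Schwarz:

1. $V(\operatorname{conv}\mathcal F)=V(\mathcal F)$, and $V(\mathcal F+\mathcal F')\le2V(\mathcal F)+2V(\mathcal F')$.
2. If $f(p)=\langle u_p,b_f\rangle$ in a Hilbert space, then $V(\mathcal F)\le\max_p|u_p|^2\sup_f|b_f|^2$. In particular, $V([-1,1]^G)\le|G|$.
3. If $\Omega_c$ dominates $ff^{\mathsf T}$ whenever $f$ is the $c$-th coordinate of some $m_D|_G$, then $(4d/\rho)\operatorname{diag}(\Omega_1,\dots,\Omega_d)$ satisfies (4).

Let $f_D$ be the last coordinate of $m_D$, and let $\mathcal F_G$ be the class of all $f_D|_G$. By Fact 3 and symmetry of the coordinates, it suffices to bound $V(\mathcal F_G)$ uniformly over $|G|\le k$.

### C. From packings to a covariance

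Given a finitely supported distribution $\mu$ on $\mathcal F$, call $Y\subset G$ *$\delta$-separated* if $\mathbb E_\mu(f(p)-f(q))^2>\delta$ for all distinct $p,q\in Y$.

**Lemma 1.** *Let $\mathcal F\subset[-1,1]^G$, $|G|=k$, $B\ge1$ and $\beta>1$. Suppose that, for every $\mu$ and every $\delta\in(0,1]$, each $\delta$-separated set has at most $B\delta^{-\beta}$ points. Then $V(\mathcal F)\le C_\beta B^{1/\beta}k^{1-1/\beta}$.*

*Proof.* Fix a probability vector $w$ on $G$ with positive entries, and write $\tilde f=(\sqrt{w_p}f(p))_p$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C=\mathbb E_\mu\tilde f\tilde f^{\mathsf T}$. For every integer $r\ge1$,
$$\sum_{i>r}\lambda_i\le\delta:=(B/r)^{1/\beta}.$$
If $\delta>1$, this follows from $\operatorname{tr}C\le1$. Otherwise a maximal $\delta$-separated set has at most $r$ points. Replacing each $f(p)$ by the value at a nearest point of that set approximates $\tilde f$, with mean-squared error at most $\delta$, from a fixed subspace of dimension at most $r$.

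Taking $r=\lfloor i/2\rfloor$ gives $\lambda_i\le C'_\beta B^{1/\beta}i^{-1-1/\beta}$. Hence $\operatorname{tr}C^{1/2}\le T$, where $T^2=C_\beta B^{1/\beta}k^{1-1/\beta}$. By continuity this holds on the closed convex hull of the matrices $\tilde f\tilde f^{\mathsf T}$.

For $\eta>0$, let $C$ maximize $\operatorname{tr}(C+\eta I)^{1/2}$ on that hull, and put $P=(C+\eta I)^{1/2}$. First-order optimality gives
$$\tilde f^{\mathsf T}P^{-1}\tilde f\le\operatorname{tr}(P^{-1}C)\le\operatorname{tr}P.$$
Thus $\tilde f\tilde f^{\mathsf T}\preceq(\operatorname{tr}P)P$ for every $f$. Undoing the weights produces an admissible $\Omega$ with $\sum_pw_p\Omega_{pp}\le(T+k\sqrt\eta)^2$.

The vectors that dominate the diagonal of some admissible $\Omega$ form a convex, upward closed set. Letting $\eta\to0$, every probability vector has infimum at most $T^2$ on this set; vectors with zero entries follow by mixing with the uniform vector. By separation, the closure of the set contains $T^2\mathbf 1$. ∎

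## III. From Two Records to $n$ Records

### A. Reduction to terrains

An *$n$-terrain* is specified by at most $n$ affine functions $\ell_i$, divided into nonempty groups $A^+$ and $A^-$, such that $\partial_d\ell_i>\partial_d\ell_j$ whenever $i\in A^+$ and $j\in A^-$. It is the zero set of
$$\phi=\max_{i\in A^+}\ell_i-\max_{j\in A^-}\ell_j .$$
The function $\phi$ increases strictly in the last coordinate, which we call height. Let $\mathcal T_n\subset\{\pm1\}^G$ consist of the patterns $\operatorname{sgn}\phi|_G$ of the $n$-terrains that avoid $G$.

**Lemma 2.** *For finite $n$ and every $\sigma$, $\mathcal F_G\subset\operatorname{conv}\mathcal T_n$.*

*Proof.* If the $\gamma_i$ are independent standard Gumbel variables, then $i$ maximizes $a_i+\gamma_i$ with probability proportional to $e^{a_i}$ [14]. So $i$ maximizes
$$\ell_i(g)=\langle g,x_i\rangle-|x_i|^2/2+h\gamma_i$$
with probability $r_i(g)$. Draw $t$ uniformly from $[-1,1]$, and put $i$ in $A^+$ if $x_{i,d}>t$ and in $A^-$ otherwise. Since $\mathbb E\operatorname{sgn}(x_{i,d}-t)=x_{i,d}$, we have $f_D(g)=\mathbb E\operatorname{sgn}\phi(g)$. Almost surely the terrain avoids $G$. An empty group gives a constant pattern, which is realized by a horizontal hyperplane. ∎

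### B. Intersections of terrains

We work in the cube $Q=[-2,2]^d$. Consider $n$-terrains $T_1,\dots,T_N$, and write $T_J=Q\cap\bigcap_{l\in J}T_l$. Let $I_l(g)$ index the affine functions of terrain $l$ that are largest at $g$. Then $g\in T_l$ exactly when $I_l(g)$ meets both groups.

The *ties* at $g$ are the $|I_l(g)|-1$ equations expressing equality of these functions, for each $l$, together with the facet equations of $Q$ that hold at $g$. The terrains are *generic* if the ties at every $g\in Q$ have linearly independent gradients. Almost every choice of coefficients is generic, because each of the finitely many possible systems is then independent or inconsistent. At most $d$ generic terrains pass through a point.

Fixing $(I_l(g))_{l\in J}$ and the active facets of $Q$ defines the relatively open faces of a convex subdivision $\mathcal O_J$ of $Q$. Its faces are projections of faces of the polytope
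$$\{(g,(t_l)_{l\in J}):g\in Q,\ \ \ell(g)\le t_l\le t_{\max}\text{ for every function }\ell\text{ of terrain }l\},$$
where $t_{\max}$ is large. The upper bound theorem [15] states that a polytope of fixed dimension $e$ with $f$ facets has $O(f^{\lfloor e/2\rfloor})$ faces. Here $e=d+|J|$, so
$$\mathcal O_J\text{ has }O(n^{d-1})\text{ faces whenever }|J|\le d-1.\tag{5}$$
For $|J|=d$ the same argument gives only $O(n^d)$. Without the slope condition that order is attained, by $d$ families of parallel hyperplanes. The slope condition saves a factor of $n$.

**Theorem 1 (Intersection bound).** *For generic $n$-terrains, every $T_J$ has $O(n^{d-1})$ connected components.*

*Proof.* For $|J|<d$, the set $T_J$ is a union of faces of $\mathcal O_J$, and (5) applies. For $|J|>d$ it is empty. It remains to count the finite set $\mathcal X=T_{[d]}$, where $[d]=\{1,\dots,d\}$.

*Step 1: moves.* Near $p\in\mathcal X$, the functions $\phi_1,\dots,\phi_d$ are affine with independent gradients. Let $v_1(p),\dots,v_d(p)$ be the dual basis. The vertical unit vector equals $\sum_l\partial_d\phi_l(p)\,v_l(p)$, and all these coefficients are positive. Therefore
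$$\text{some }v_l(p)\text{ has positive height.}\tag{6}$$

The point $p$ is interior to an edge of $\mathcal O_{[d]\setminus\{l\}}$ with direction $v_l(p)$. Let $\iota_lp$ be the next point of $\mathcal X$ on this edge in that direction, if there is one. Since $\phi_l>0$ between the two points, $v_l(\iota_lp)$ points back to $p$. Thus $\iota_l$ is a partially defined involution.

*Step 2: almost all moves commute.* We show that $\iota_1\iota_2p$ and $\iota_2\iota_1p$ are defined and equal for all but $O(n^{d-1})$ points $p$. The same then holds for every pair of indices.

Put $J=[d]\setminus\{1,2\}$. Each $p\in\mathcal X$ is interior to a two-dimensional face $\Pi\subset T_J$ of $\mathcal O_J$. In the closed polygon $\Pi$, draw $\partial\Pi$, $T_1\cap\Pi$ and $T_2\cap\Pi$. By genericity this is a simple straight-line plane graph with two kinds of vertices.

- *Crossings* are the points of $\mathcal X$. They have degree four, and the edges around them alternate between $T_1$ and $T_2$.
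- *Breaks* are the corners of $\Pi$, the points where $T_1$ or $T_2$ meets $\partial\Pi$, and the points of $T_l\cap\Pi$ with $|I_l|=3$, for $l=1,2$. They have degree two or three.

Every break is a vertex of $\mathcal O_{J\cup\{1\}}$ or $\mathcal O_{J\cup\{2\}}$. It lies in $O(1)$ polygons, since it has at most $d$ ties. If $\Pi$ contains $q_\Pi$ breaks, (5) therefore gives $\sum_\Pi q_\Pi=O(n^{d-1})$.

Apply Euler's formula to each connected component of the graph in $\Pi$. Summing over the facial walks $W$ of all components gives
$$\sum_W(|W|-4)\le\sum_v(4-\deg v)\le2q_\Pi .$$
Every walk has length at least three. A walk without breaks alternates between $T_1$ and $T_2$, so it has length at least four. At most $3q_\Pi$ walks contain a break. Hence $\sum_{|W|\ge5}(|W|-4)\le5q_\Pi$, and the walks of length at least five have total length at most $25q_\Pi$. The shorter walks that contain a break have total length at most $12q_\Pi$.

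So, for all but $37q_\Pi$ crossings $p$, the walk through the corner spanned by $v_1(p),v_2(p)$ is a quadrilateral of crossings. Both $\phi_1$ and $\phi_2$ are positive immediately beside this walk, on the side of that corner. Its edges are therefore the moves $\iota_1,\iota_2,\iota_1,\iota_2$, which proves the claim.

*Step 3: no closed cubes.* Call $p$ *good* if all pairs of moves are defined and commute at $p$. Suppose that every point reachable from $p$ in at most $d$ moves is good. For $S\subset[d]$, applying the moves in $S$ once each gives a point $p_S$ that does not depend on their order. Moreover $\iota_lp_S=p_{S\triangle\{l\}}$. The points $p_S$ thus form a finite set closed under every move, and its highest point contradicts (6).

Every point of $\mathcal X$ is therefore within $d$ moves of one of the $O(n^{d-1})$ points that are not good. Moves are reversible, and at most $(d+1)^d$ points lie within $d$ moves of a given point. ∎

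### C. A packing bound

**Lemma 3.** *For every distribution on $\mathcal T_n$ and every $\delta\in(0,1]$, a $\delta$-separated set $Y$ has $O(n^{d-1}\delta^{-d})$ points.*

*Proof.* Assume $|Y|\ge2$. Separation is a strict inequality, so we may take the distribution to be uniform on a list of $N$ terrains, with $N$ as large as we wish. Perturb them to be generic without changing their signs on $G$.

Let $\Delta(g,g')$ count the indices $l$ for which $\operatorname{sgn}\phi_l\in\{-1,0,1\}$ differs at $g$ and $g'$. This is a pseudometric, and distinct points of $Y$ are at distance more than $\delta N/4$. Put
$$t=\Big\lfloor\frac{\delta N}{8(d+1)}\Big\rfloor,\qquad \tau=t-d\asymp\delta N,\qquad B_j(p)=\{g\in Q:\Delta(p,g)\le jt\}.$$
The sets $B_{d+1}(p)$, for $p\in Y$, are disjoint.

A *$j$-piece* is a pair $(J,C)$, where $|J|=j$ and $C$ is a component of $T_J$. Fix $p\in Y$. Call the piece *near* if $C$ meets $B_j(p)$, and *trapped* if it is near and $C\subset B_{j+1}(p)$. Let $a_j$ and $b_j$ count the near and the trapped $j$-pieces.

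If a piece is near but not trapped, it contains a path from some $g_0\in B_j(p)$ to the complement of $B_{j+1}(p)$. Let $g_1$ be the point reached at the infimum of the times spent in that complement. More than $t$ signs differ between $g_0$ and suitable points arbitrarily close to $g_1$. At most $d$ functions vanish at $g_1$. So at least $\tau$ functions $\phi_l$, all with $l\notin J$, vanish on the path strictly before $g_1$. Each of them gives a near piece $(J\cup\{l\},C')$ with $C'\subset C$.

A $(j+1)$-piece arises in this way from at most $j+1$ pieces. Hence
$$(j+1)a_{j+1}\ge\tau(a_j-b_j).$$
We have $a_0=1$ and $a_{d+1}=0$. Also $b_0=0$, because $Q$ contains another point of $Y$. Multiplying by $j!/\tau^{j+1}$ and telescoping gives $\sum_{j=1}^d j!\,b_j/\tau^j\ge1$.

Each piece is trapped for at most one $p$. Summing over $Y$ and using Theorem 1,
$$|Y|\lesssim n^{d-1}\sum_{j=1}^d\frac{j!}{\tau^j}\binom Nj\lesssim n^{d-1}\delta^{-d}.\qquad∎$$

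**Corollary 1.** *If $|G|\le k$, then $V(\mathcal F_G)\lesssim(nk)^{1-1/d}$.*

*Proof.* Apply Lemma 1 to $\mathcal T_n$ with $B\asymp n^{d-1}$ and $\beta=d$, and then use Lemma 2. ∎

## IV. Smoothness and Datasets of Any Size

**Lemma 4.** *For every finitely supported distribution on datasets and every $\delta\in(0,1]$, a subset of $K$ that is $\delta$-separated for the functions $f_D$ has $O(h^{-(d-1)/2}\delta^{-(d+1)/2})$ points.*

*Proof.* Put $\eta=\delta/13$ and $\Phi(g)=g+\mathbb E\,m_D(g)$. By (2), every $f_D$ is nondecreasing in height, and $\Phi_d$ has vertical slope at least one. Move each $p\in K$ straight down to the first point $p'$ with $\Phi_d(p')\in\eta\mathbb Z$. Then $|p-p'|\le\eta$ and $|\Phi(p')|\le3$. The variable $f_D(p)-f_D(p')$ lies in $[0,2]$ and has mean at most $\eta$, so its second moment is at most $2\eta$.

Label $p$ by $\Phi_d(p')$ and by the cell that contains the other coordinates of $\Phi(p')$, in a grid of side $\sqrt{\eta h/d}$. There are $O(\eta^{-1}(\eta h)^{-(d-1)/2})$ labels. If $p$ and $q$ share a label, then (3) and the inequality $4\langle a,b\rangle\le|a+b|^2$ give
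$$\mathbb E|m_D(p')-m_D(q')|^2\le\frac{|\Phi(p')-\Phi(q')|^2}{4h}\le\frac\eta4 .$$
Thus $\mathbb E(f_D(p)-f_D(q))^2\le3(2\eta+\eta/4+2\eta)<\delta$. A separated set therefore uses each label at most once. ∎

**Theorem 2 (Bounds independent of dataset size).** *If $|G|\le k$, then*
$$V(\mathcal F_G)\lesssim\min\{(k/h)^{(d-1)/(d+1)},\ h^{1-d}\}.$$

*Proof.* The first bound follows from Lemmas 1 and 4 with $\beta=(d+1)/2$.

For the second, put $r=h/(4\sqrt d)$, and let $G_0$ be a maximal subset of $K$ with pairwise distances at least $r$. Then $|G_0|\lesssim h^{-d}$, so the first bound gives $V(\mathcal F_{G_0})\lesssim h^{1-d}$.

For $p\in G_0$ we have
$$f_D(p+2r\zeta)-f_D(p)=\frac{\mathbb E_p[(X_d-f_D(p))\,e^{\zeta\cdot X/(2\sqrt d)}]}{\mathbb E_p\,e^{\zeta\cdot X/(2\sqrt d)}}=:\sum_{\alpha\in\mathbb N^d}c_{p,\alpha}\zeta^\alpha .$$
On the closed complex unit polydisc, the exponents have modulus at most $1/2$. The denominator then has real part at least $e^{-1/2}\cos(1/2)>1/2$. So the ratio is holomorphic there and bounded by $4\sqrt{v(p)}$, where $v(p)=\operatorname{tr}\operatorname{Cov}_p(X)$. Parseval's identity gives $\sum_\alpha c_{p,\alpha}^2\le16v(p)$.

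When $|g-p|\le h$, the posterior weights at $g$ and $p$ agree within a factor $e^2$, so $v(p)\le e^2v(g)$. The balls of radius $r/2$ about $G_0$ have disjoint interiors. By (2) and the divergence theorem,
$$\sum_{p,\alpha}c_{p,\alpha}^2\lesssim h^{-d}\int_{2K}v=h^{1-d}\int_{2K}\operatorname{div}m_D\lesssim h^{1-d}.$$

Write each $g\in K$ as $p+2r\zeta$ with $p\in G_0$ and $|\zeta|\le1/2$. Then $f_D(g)=f_D(p)+\sum_\alpha c_{p,\alpha}\zeta^\alpha$, and $\sum_\alpha\zeta^{2\alpha}\le(4/3)^d$. Facts 1 and 2 complete the proof. ∎

The second construction does not depend on $G$. Adding correlated noise to the values on $G_0$, and independent noise to the coefficients, releases the denoiser on all of $K$ with pointwise error $O(h^{1-d}/\rho)$. Any number of adaptive queries can then be answered by post-processing.

## V. Matching Lower Bounds

### A. A Fourier certificate

Let $R$ be a positive integer and let $\nu\ge1/R$. Put $L=\lceil16\nu R\rceil$ and
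$$\Lambda=\Big\{0,\tfrac1L,\dots,\tfrac{L-1}L\Big\}^{d-1}\times\Big\{0,\tfrac1{16R},\dots,\tfrac{4R-1}{16R}\Big\},\qquad|\Lambda|\asymp\nu^{d-1}R^d.$$
Draw $\xi\in[\nu,2\nu]^{d-1}$ and $\varphi\in[-\frac12,\frac12]$ uniformly and independently. For $(y,z)\in\Lambda$, write $\theta=\langle\xi,y\rangle+\varphi$, and let $|\theta|_{\mathbb Z}$ be its distance to the nearest integer. We use two random patterns:

- the *flat* pattern $F=\mathbf 1\{\theta\le z\}$, with $\nu=1/(8d)$;
- the *zigzag* pattern $F=\mathbf 1\{|\theta|_{\mathbb Z}\le z\}$, with $\nu\ge1$.

**Lemma 5.** *Let $F$ be either pattern, and let $f\in\mathbb R^\Lambda$ depend continuously on $(\xi,\varphi)$. Suppose that, for some constant $c_0$,*
$$\mathbb E_\varphi|f+c_0-F|\le\frac1{144R}\tag{7}$$
*at every grid point and for every $\xi$. If $ff^{\mathsf T}\preceq\Omega$ for all $(\xi,\varphi)$, then $\operatorname{tr}\Omega/|\Lambda|\gtrsim(\nu R)^{d-1}$.*

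*Proof.* Write $\mathrm e(t)=e^{2\pi\mathrm it}$. Consider the pairs $(\eta,j)$ with $j\in\{4R,4R+4,\dots,8R-4\}$ and $\eta\in\mathbb Z^{d-1}$ for which
$$\Xi_{\eta,j}=\{\xi:\|j\xi-\eta\|_\infty\le1/(8d)\}$$
lies in $[\nu,2\nu]^{d-1}$. Since $j\nu\ge4$, there are $\gtrsim R(\nu R)^{d-1}$ such pairs. Each box has probability $p_j\asymp(\nu R)^{1-d}$. Define
$$\chi_{\eta,j}(y,z)=\mathrm e(\langle\eta,y\rangle-jz),\qquad\psi_{\eta,j}(\xi,\varphi)=p_j^{-1/2}\mathbf 1_{\Xi_{\eta,j}}(\xi)\,\mathrm e(j\varphi).$$
The $\psi_{\eta,j}$ are orthonormal random variables. The coordinates of $\eta$ lie in $(0,L)$, so the $\chi_{\eta,j}$ are orthonormal for the uniform measure on $\Lambda$. Let $\hat f(\eta,j)$ be the average of $f\bar\chi_{\eta,j}$ over $\Lambda$.

We can write $f=\Omega^{1/2}b$ with $|b|\le1$. Bessel's inequality gives $\sum_{\eta,j}|\mathbb E[b\bar\psi_{\eta,j}]|^2\le1$. By Cauchy–Schwarz,
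$$\sum_{\eta,j}\big|\mathbb E[\hat f(\eta,j)\bar\psi_{\eta,j}]\big|\le(\operatorname{tr}\Omega/|\Lambda|)^{1/2}.\tag{8}$$

In the flat case $|z-\langle\xi,y\rangle|\le1/4$. Direct integration gives
$$\mathbb E_\varphi[F\,\mathrm e(-j\varphi)]=\frac{\mathrm i}{2\pi j}\big(\mathrm e(j\langle\xi,y\rangle-jz)-U\big),$$
where $U=1$ for the flat pattern and $U=\mathrm e(j\langle\xi,y\rangle+jz)$ for the zigzag. Both $\mathrm e(jz)$ and $\mathrm e(2jz)$ average to zero on the grid, so $U$ and the constants are orthogonal to $\chi_{\eta,j}$. Therefore
$$\mathbb E_\varphi[\hat F(\eta,j)\mathrm e(-j\varphi)]=\frac{\mathrm i}{2\pi j}\operatorname{avg}_y\mathrm e(\langle j\xi-\eta,y\rangle).$$
For $\xi\in\Xi_{\eta,j}$, the imaginary part is at least $\cos(\pi/4)/(16\pi R)>1/(72R)$. By (7), replacing $F$ with $f$ loses at most half of this. Each term of (8) is thus at least $\sqrt{p_j}/(144R)$, and the sum is $\gtrsim(\nu R)^{(d-1)/2}$. ∎

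### B. Datasets that realize the patterns

**Lemma 6.** *There is $c>0$, depending only on $d$, with the following property. Suppose that $\nu R\ge1$, that $h\nu^2R\le c$, and that either $\nu=1/(8d)$ or $1\le\nu\le n/(6d)$. Then some $G\subset K$ with $|G|=|\Lambda|$ has $E_{\rm avg}(G)\gtrsim(\nu R)^{d-1}/\rho$.*

*Proof.* Put $a=1/(100d)$. In each case we construct a shift $s\in\mathcal S_n$ and a vector $f$ satisfying (7), where $f$ is the last coordinate of $s$ multiplied by a number in $(0,4]$. Lemma 5 then applies with $\Omega$ equal to $16\rho$ times the last-coordinate block of any feasible $\Sigma$.

*Flat pattern.* Use the queries $g=a(y,z)$ and the records $x^\pm=a\varphi e_d\pm\frac14(-\xi,1)$. All of these lie in $K$, and
$$|g-x^-|^2-|g-x^+|^2=a(z-\theta).$$
Let $s$ be the shift from $\{x^-\}$ to $\{x^-,x^+\}$. Then $f=2s_d$ is the posterior weight of $x^+$, so $|f-F|\le e^{-a|z-\theta|/2h}$. Integration over $\varphi$ gives at most $4h/a$. This proves (7) when $c$ is small.

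*Zigzag pattern.* Put
$$b=\frac{a^2}{2(d-1)\nu^2},\qquad\lambda=\frac a{|\xi|},\qquad H=\frac{\lambda^2}{4b}\in\Big[\frac18,\frac12\Big].$$
Use the queries $g=(ay,\,b(z-\frac14))$. They do not depend on $(\xi,\varphi)$, and $|g|\le1/50$. Let $D$ consist of two staggered rows,
$$x_t=\Big(\lambda(t-\varphi)\frac{\xi}{|\xi|},\ (-1)^{2t}H\Big),\qquad t\in\tfrac12\mathbb Z\cap[-1,2d\nu].$$
These points lie in $K$, and $|D|+1\le4d\nu+4\le n$.

Up to a term independent of $t$,
$$|g-x_t|^2=\lambda^2\Big[(\theta-t)^2-\tfrac12(-1)^{2t}\big(z-\tfrac14\big)\Big].$$
The index range contains the integer and the half-odd integer closest to $\theta$. So the squared distance from $g$ to the lower row, minus that to the upper row, is $\lambda^2(z-|\theta|_{\mathbb Z})$.

Let $\kappa=\lambda^2/2h\asymp1/(h\nu^2)$, which is at least one when $c$ is small. The total weight of a row is at most $2\sum_{i\ge0}e^{-i^2}<3$ times its largest term. The posterior weight $P$ of the upper row therefore satisfies
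$$|P-F|\le3\exp\big(-\kappa\,\big|z-|\theta|_{\mathbb Z}\big|\big),\qquad\mathbb E_\varphi|P-F|\le12/\kappa .$$

Now add one record at the origin. Since
$$|g-x_t|^2-|g|^2\ge|x_t|\big(|x_t|-\tfrac1{25}\big)\ge\tfrac1{100},$$
we have $|m_{D\cup\{0\}}(g)|\le6d\nu e^{-1/(200h)}\lesssim h\nu$. The last coordinate of $m_D(g)$ is $H(2P-1)$. Take $s=m_D-m_{D\cup\{0\}}$ and $f=s_d/(2H)$. Then $\mathbb E_\varphi|f+\frac12-F|\lesssim h\nu^2$, which proves (7) when $c$ is small. ∎

### C. The optimal tradeoff

**Theorem 3 (Optimal error).** *For all $k\ge1$, $2\le n\le\infty$, $0<\sigma\le1$ and $\rho>0$,*
$$\sup_{|G|\le k}E_{\rm avg}(G)\ \asymp\ \sup_{|G|\le k}E_{\max}(G)\ \asymp\ \Gamma/\rho .$$

*Proof.* The upper bound combines Facts 2 and 3, Corollary 1 and Theorem 2.

For the lower bound, put $u=\Gamma^{1/(d-1)}\ge1$. The four terms of (1) give
$$u^{d-1}\le k,\qquad u^d\le nk,\qquad hu^{d+1}\le k,\qquad hu\le1.$$
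Set $\nu_*=\max\{1,u^d/k\}$ and $R_*=u/\nu_*$. Then
$$\nu_*\le n,\qquad R_*\ge1,\qquad\nu_*^{d-1}R_*^d\le k,\qquad h\nu_*^2R_*\le1.$$
Let $c_1>0$ be sufficiently small in terms of $d$. If $c_1\nu_*\ge1$, take $\nu=c_1\nu_*$ and $R=\lfloor R_*\rfloor$. If $c_1\nu_*<1$ and $c_1R_*\ge8d$, take $\nu=1/(8d)$ and $R=\lfloor c_1R_*\rfloor$. In both cases Lemma 6 applies, $|\Lambda|\le k$, and $\nu R\gtrsim u$.

In the remaining case $u=O(1)$. The query $0$ and the datasets $\{e_d\}$ and $\{e_d,-e_d\}$ then give error at least $1/\rho$. ∎

The theorem also holds for replacement adjacency. The upper bounds cover the difference of any two datasets. For the lower bounds, duplicate the record in each singleton, and let the origin overwrite one record of the zigzag dataset.

**Corollary 2 (Number of records that matter).** *Let*
$$n_*=\max\Big\{1,\ \min\big\{k^{1/(d-1)},\ (k\sigma^{2d})^{-1/(d+1)}\big\}\Big\}.$$
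*Then*
$$\Gamma=\big(\min\{n,n_*\}\cdot\min\{k,\sigma^{-2d}\}\big)^{1-1/d}.$$
*Moreover, there is a set of at most $k$ queries with the following property. A covariance that minimizes average error for two-record datasets at budget $\rho$ is feasible for $n$-record datasets only at budgets $\gtrsim\rho\min\{n,n_*\}^{1-1/d}$.*

*Proof.* With $x=h^{-d}/k$, equation (1) reads
$$\Gamma^{d/(d-1)}=k\min\{k^{1/(d-1)},\ n,\ x^{1/(d+1)},\ x\}.$$
The last entry is redundant when $x\ge1$ and is the smallest when $x<1$. This proves the identity. For the second claim, take a query set that witnesses the lower bound of Theorem 3 for $n$ records, and apply the upper bound to it with $n=2$. ∎

At $k\asymp\sigma^{1-d}$ we have $n_*\asymp1/\sigma$. For $n\ge n_*$, two-record calibration then understates the budget by a factor of order $k^{1/d}$.

## VI. Ensembles: Optimality Among All Mechanisms

A single denoiser is bounded by one, so the Gaussian release beats the constant answer in the worst case only when $\rho\gtrsim\Gamma$. Small budgets become useful with sample-and-aggregate [16]. Keep $M$ shards $D_1,\dots,D_M$, each of at most $n$ records, and release
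$$\bar m=\frac1M\sum_i m_{D_i}|_G .$$
Two ensembles are adjacent if they differ by one record in one shard. A mechanism is $(2,\varepsilon)$-Rényi private if its output laws on adjacent inputs satisfy $\mathbb E_P(dP'/dP)^2\le e^\varepsilon$. Let $\mathcal R_M$ be the least worst-case mean-squared error, averaged over $G$, among all such mechanisms.

**Theorem 4.** *Fix $G$, $n$ and $\sigma$, and let $E_1$ be the value of $E_{\rm avg}(G)$ at $\rho=1$. Then*
$$\frac{E_1}{e^\varepsilon-1}\le\liminf_{M\to\infty}M^2\mathcal R_M\le\sup_M M^2\mathcal R_M\le\frac{E_1}\varepsilon .$$
*In particular, let $\varepsilon\le1$ and let $G$ witness the lower bound of Theorem 3. Then $\mathcal R_M\asymp\Gamma/(\varepsilon M^2)$ for all sufficiently large $M$.*

*Proof.* The shifts of $\bar m$ are $\mathcal S_n/M$, so the Gaussian mechanism with $\rho=\varepsilon$ gives the upper bound.

Suppose that private mechanisms have error at most $\tau/M^2$ along a sequence $M\to\infty$. By projection, we may assume that their outputs lie in $K^G$. Fix adjacent pairs $(D_j,D_j')$ for $j\le J$, with shifts $s_j=(m_{D_j'}-m_{D_j})|_G$. Assign $B=\lfloor M/J\rfloor$ shards to each pair, and fix the remaining shards. In group $j$, let the first $N_j$ shards be $D_j'$ and the others $D_j$, where the $N_j\sim\operatorname{Bin}(B,\frac12)$ are independent.

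Let $P_N$ be the law of the output $Y$ given $N$. Put $Z=M(Y-\bar m)$ and $\Sigma_M=\mathbb EZZ^{\mathsf T}$. Then $|Z|\le2M\sqrt{|G|}$ and $\operatorname{tr}\Sigma_M\le\tau|G|$. Define
$$\mathcal L_j=\frac{B-N_j}{N_j+1}\cdot\frac{dP_{N+e_j}}{dP_N}(Y),$$
with $\mathcal L_j=0$ when $N_j=B$. The first factor is the ratio of consecutive binomial probabilities. Shifting the summation index gives
$$\mathbb E\mathcal L_j=1-2^{-B},\qquad\mathbb E[\mathcal L_jZ]=\mathbb E[\mathbf 1\{N_j\ge1\}(Z+s_j)].$$
Since $M2^{-B}\to0$, it follows that $\mathbb E[(\mathcal L_j-1)Z]\to s_j$. Privacy and binomial concentration give $\mathbb E(\mathcal L_j-1)^2\le e^\varepsilon-1+o(1)$.

By Cauchy–Schwarz, every limit point $\Sigma$ of $\Sigma_M$ satisfies $s_js_j^{\mathsf T}\preceq(e^\varepsilon-1)\Sigma$ for all $j\le J$. The set $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le\tau|G|\}$ is compact, so one of its members satisfies this for every shift in $\mathcal S_n$. Hence $E_1\le(e^\varepsilon-1)\tau$. ∎

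## VII. Conclusion

We determined, up to constants depending on the dimension, the error of optimally correlated Gaussian noise for any number of queries to the ideal denoiser. Two records give the right order of the worst case only when $k$ is bounded or at least of order $\sigma^{-2d}$. In between, the worst case needs up to order $1/\sigma$ records. The same rate governs all Rényi-private releases of a large ensemble. Our results concern one noise scale and worst-case query sets. We have not optimized the dependence on $d$, or addressed the cost of computing the covariance.
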